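\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\round}[1]{\lfloor #1\rceil}
\newcommand{\Z}{\mathbb{Z}}

\title{Logarithmically Many Extra Clauses Remove All Weights\\ from Exact Model Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted model counting asks for the total weight of the satisfying assignments of a Boolean formula. The standard way to pass this problem to an unweighted counter is to attach, for each weight $k$, a formula with exactly $k$ solutions. This adds $O(B)$ clauses when the weights have $B$ bits in total, and recent work has sought smaller formulas for a single weight. We study the question behind that work: {\em How many clauses does the reduction as a whole have to add?}

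We show that for exact counting $\lceil\log B-\log\log B\rceil$ clauses suffice, however many weights there are. The reduction takes polynomial time and outputs one monotone unweighted CNF. It widens the existing clauses, and the weighted count is recovered by scaling, rounding and taking a remainder. Among reductions that substitute fixed clauses for literals and append fixed clauses, using polynomially many variables, the bound is optimal up to an additive $\log\log B+O(1)$. It is optimal up to an additive constant if the recovery rule does not depend on the weights. For CNFs of bounded width with at least $\lceil\log B\rceil$ clauses, a variant adds no clause at all. In contrast, unless $\mathrm P=\mathrm{NP}$, a polynomial-time reduction to CNF that recovers the weighted count by scaling alone must add $\Omega(B)$ clauses in the worst case.
\end{abstract}

\section{Introduction}\label{sec:intro}

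The model count $\#F$ of a Boolean formula $F$ is the number of its satisfying assignments. We work mainly with formulas in conjunctive normal form (CNF), and call a formula monotone if it has no negated variable. Computing $\#F$ is \#P-complete even for monotone CNFs \cite{Val79a}. Applications such as probabilistic inference \cite{CD08} need the following weighted version.

\begin{definition}
A \emph{weight function} on $x_1,\dots,x_n$ assigns a non-negative integer $w(\ell)$ to each literal $\ell$. It has \emph{length} $B$ if there are positive integers $b_1,\dots,b_n$ with sum at most $B$ such that $w(x_i)+w(\bar x_i)\le 2^{b_i}$ for all $i$. The weight of an assignment is the product of the weights of its true literals. The \emph{weighted count} $W(F)$ is the total weight of the assignments that satisfy $F$.
\end{definition}

Thus $n\le B$ and $0\le W(F)\le 2^B$. Rational weights are brought to this form by clearing denominators. We assume $B\ge2$, and polynomial time means time polynomial in $B$ and the size of $F$.

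Chakraborty, Fried, Meel and Vardi \cite{CFMV15} reduced weighted to unweighted counting by means of formulas with a prescribed number of solutions. In the version of Dudek, Fried and Meel \cite{DFM20}, each literal $\ell$ implies a formula with exactly $w(\ell)$ solutions. The result has $O(B)$ extra clauses. To make such reductions cheaper, Chandran, Gajjala and Meel \cite{CGM25} introduced $\beta(k)$, the least number of terms or clauses in a DNF or CNF with exactly $k$ solutions. They proved that $\beta(k)=O(\sqrt{\log k}\log\log k)$, and that $\beta(k)=\Omega(\log\log k)$ for infinitely many $k$.

However small $\beta(k)$ is, a reduction that attaches a separate formula to each weight pays at least one clause for every weighted variable. We therefore ask about the total cost: {\em how many clauses are needed to remove all the weights together?} The following definition lets the weights share their clauses.

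\begin{definition}
A \emph{gadget} with $t$ clauses consists of a set $Y$ of variables, a clause $D_\ell$ over $Y$ for each literal $\ell$ of $x_1,\dots,x_n$, and $t$ further clauses $R_1,\dots,R_t$ over $Y$. It turns a CNF $F=C_1\wedge\dots\wedge C_m$ into the CNF
\[
\widehat F=\bigwedge_{j=1}^m\Bigl(\bigvee_{\ell\in C_j}D_\ell\Bigr)\wedge R_1\wedge\dots\wedge R_t
\]
over $Y$, which has $m+t$ clauses. The gadget is \emph{correct} for $w$ if some function, called its \emph{recovery rule}, maps $\#\widehat F$ to $W(F)$ for every CNF $F$. It is \emph{monotone} if all the $D_\ell$ and $R_j$ are.
\end{definition}

The reduction described above is a gadget with $D_\ell=\ell$ and $t=O(B)$. Our main result lowers $t$ exponentially, to
\[
t_B=\lceil\log B-\log\log B\rceil ,
\]
and shows that little more is possible.

\begin{theorem}[Main Result]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] For every weight function of length $B$, one can construct in time $B^{O(1)}$ a monotone gadget with $t_B$ clauses and a rational number $\theta_B$, depending only on $B$, such that every CNF $F$ satisfies
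\[
W(F)=\round{\theta_B\cdot\#\widehat F}\bmod 2^{B+1}.
\]
Here $\round{x}$ is the integer nearest to $x$.
\item[(b)] Fix $c\ge1$. Suppose that every weight function of length $B$ has a correct gadget with at most $B^c$ variables and at most $t$ clauses. Then $t\ge t_B-\log\log B-O_c(1)$. If these gadgets share one recovery rule, as in (a), then $t\ge t_B-O_c(1)$.
\end{enumerate}
\end{theorem}

For example, a million variables with $64$-bit weights require only $22$ extra clauses. As in \cite{CGM25}, the resource we measure is the number of clauses. Our clauses are wide and the number of variables is a polynomial of high degree, so we make no claim about practical solvers. The upper bound has an analogue for DNFs (Remark~\ref{rem:dnf}).

At the cost of a constant factor in the overhead, the answer can be read directly from the unweighted count.

\begin{theorem}\label{thm:digits}
Given a CNF $F$ with $m$ clauses and weights of length $B$, one can construct in polynomial time a monotone CNF with $m+O(\log B)$ clauses whose model count contains $W(F)$ as a block of $B+2$ consecutive binary digits. The position of the block depends only on $B$.
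\end{theorem}

The lower bound of Theorem~\ref{thm:main} concerns one call to the counter and a gadget chosen without seeing $F$. If either restriction is lifted, the overhead can disappear.

\begin{theorem}\label{thm:free}
Let $F$ be a CNF with $m$ clauses and weights of length $B$. Then $W(F)$ can be computed from the model counts of monotone CNFs with $m$ clauses, using
\begin{enumerate}
\item[(a)] fewer than $2B/\log B$ such formulas and polynomial time;
\item[(b)] one formula and polynomial time, if the width of $F$ is bounded by a constant and $m\ge t_B$;
\item[(c)] one formula and time $2^{O((\log m)^{c+2})}$, if $B\le m^c$ for a fixed positive integer $c$ and $m$ is large enough in terms of $c$.
\end{enumerate}
\end{theorem}

The method also applies directly to inference. A \emph{graphical model} on $v$ Boolean variables is a list of tables of non-negative integers, each indexed by the assignments to some of the variables. Its \emph{partition function} is the sum, over all $2^v$ assignments, of the product of the selected entries. The usual CNF encodings grow with the number of table entries \cite{CD08}. In ours the number of clauses hardly depends on the tables.

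\begin{theorem}\label{thm:models}
The partition function of a graphical model with $v$ Boolean variables and encoding length $L\ge\max\{v,2\}$ can be computed in polynomial time from the model count of one monotone CNF with $v+t_L$ clauses.
\end{theorem}

In particular, suppose that monotone CNFs with $m$ clauses can be counted in time $c^m$ times a polynomial in their size. Then so can arbitrary weighted CNFs, and partition functions can be computed in time $c^vL^{O(1)}$.

Our recovery rules discard the leading digits of the count, so they need an exact counter. The last theorem shows that a rule which only rescales cannot achieve such savings. For those rules the $O(B)$ bound is optimal in the worst case, whatever the true growth of $\beta(k)$.

\begin{theorem}\label{thm:scaling}
There are constants $\varepsilon>0$ and $b_0$ such that the following holds for every integer $b\ge b_0$, unless $\mathrm P=\mathrm{NP}$. No polynomial-time algorithm maps every monotone $2$-CNF $F$ with $n$ variables, $m$ clauses and weights of length $B=bn$ to a CNF $G$ with at most $m+\varepsilon B$ clauses and a rational $\theta$ such that $W(F)/2\le\theta\cdot\#G\le2W(F)$.
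\end{theorem}

\paragraph*{Organization:} Section~\ref{sec:systems} expresses weighted and unweighted counts as alternating sums over a set system and reviews the earlier ideas we use. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:upper} contains the construction and derives the upper bounds from it. Section~\ref{sec:conclusion} lists open problems.

\section{Connection to Alternating Sums over Set Systems}\label{sec:systems}

All our upper bounds are obtained by evaluating one kind of alternating sum, which we now describe.

\subsection{Notation}

Logarithms are to base $2$, and $[m]=\{1,\dots,m\}$. For a real $x$, we write $\{x\}$ for its fractional part and $\|x\|$ for its distance to the nearest integer. A real number $\xi$ \emph{begins with} a binary string $\kappa$ of length $T$ if $\kappa$ is the $T$-digit expansion of $\lfloor2^T\{\xi\}\rfloor$. We use the standard fact that the $j$th prime is at most $j^2$ for $j\ge2$.

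A CNF is a list of clauses over a declared set of variables. Clauses may be empty or repeated, and a declared variable need not occur in any clause. For sets $A$ and $J$, let $\chi_A(J)=1$ if $A\cap J=\emptyset$ and $\chi_A(J)=0$ otherwise. Note that $\chi_\emptyset=1$ and $\chi_A\chi_{A'}=\chi_{A\cup A'}$.

\subsection{Problem Definition}

\begin{definition}
A \emph{product system} on $[m]$ is a list of factors. Factor $i$ consists of sets $A_{i,1},\dots,A_{i,d_i}\subseteq[m]$ and a table $f_i\colon\{0,1\}^{d_i}\to\Z$. The \emph{size} of the system is $\sum_i2^{d_i}$, and its \emph{value} is
\[
Z=\sum_{J\subseteq[m]}(-1)^{|J|}\Phi(J),\qquad\text{where}\quad
\Phi(J)=\prod_if_i\bigl(\chi_{A_{i,1}}(J),\dots,\chi_{A_{i,d_i}}(J)\bigr).
\]
\end{definition}

\begin{definition}
A \emph{score} on $[m]$ with $\sigma$ terms is a function $e(J)=\sum_{a=1}^\sigma c_a\chi_{A_a}(J)$, where $c_a\in\Z$ and $A_a\subseteq[m]$. The sets $A_a$ need not be distinct.
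\end{definition}

Our task is to recover the value of a product system on $[m]$ from the model count of a CNF with little more than $m$ clauses.

\subsection{Background}

Inclusion--exclusion over the clauses of a CNF was used for counting by Iwama \cite{Iwa89}, and it underlies both bounds of \cite{CGM25}. Modular arithmetic, interpolation, and the packing of many coefficients into one large count have been part of counting reductions since Valiant \cite{Val79a,Val79b}. Green et al.\ \cite{GKRST95} studied the information carried by the middle digits of a count.

Dell et al.\ \cite{DHMTW14} and Curticapean \cite{Cur18} remove weights by interpolation while keeping instances small. Kara, Olteanu and Suciu \cite{KOS24} interpolate by replacing variables with disjunctions of new variables, which adds no clauses to a monotone CNF. Direct interpolation over many different weights, however, takes a number of calls exponential in the number of weights.

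We avoid this by turning products into sums with discrete logarithms modulo small primes, the device of Beame, Cook and Hoover \cite{BCH86} for iterated multiplication. We then combine the instances for all the primes, using the subsets of a few new clauses as their names. Naming instances by logarithmically many new elements is familiar from kernelization lower bounds \cite{DLS14}. Here every subset can serve as a name, because the exponents only have to be right modulo a period. This is what gives the sharp value $t_B$.

Finally, Lemma~\ref{lem:window}, which is needed only for Theorem~\ref{thm:digits}, adapts a construction of Kov\'acs and Nagy \cite{KN25} that controls consecutive binary digits of the number of independent sets of a graph. The grid construction in \cite{CGM25} is of a similar kind.

\subsection{Connection between Product Systems and CNFs}

For a CNF $F=C_1\wedge\dots\wedge C_m$ and a literal $\ell$, let $A_\ell=\{j:\ell\in C_j\}$.

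\begin{observation}\label{obs:weighted}
$W(F)$ is the value of a product system on $[m]$ of size $4n$, namely
\[
W(F)=\sum_{J\subseteq[m]}(-1)^{|J|}\prod_{i=1}^n\Bigl(w(x_i)\,\chi_{A_{x_i}}(J)+w(\bar x_i)\,\chi_{A_{\bar x_i}}(J)\Bigr).
\]
\end{observation}

\begin{proof}
An assignment falsifies all the clauses indexed by $J$ if and only if each of its true literals $\ell$ has $\chi_{A_\ell}(J)=1$. The product is therefore the total weight of these assignments. Now apply inclusion--exclusion.
\end{proof}

For a monotone formula with all weights equal to $1$, every factor is $1$ or $2$. This gives the following special case.

\begin{observation}\label{obs:monotone}
If $G$ is a monotone CNF, then $\#G=\sum_J(-1)^{|J|}2^{u(J)}$. Here $J$ ranges over the sets of clauses of $G$, and $u(J)$ is the number of variables that occur in no clause of $J$.
\end{observation}

\section{Proof of Lower Bounds}\label{sec:lower}

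\subsection{Gadgets}

As in \cite{CGM25}, we start from the fact that a model count is a short signed sum of powers of two.

\begin{observation}\label{obs:few}
CNFs with at most $q$ clauses and at most $N$ variables have at most $(N+2)^{2^q}$ different model counts.
\end{observation}

\begin{proof}
The count is $\sum_{J\subseteq[q]}(-1)^{|J|}v_J$, where $v_J$ is the number of assignments that falsify all the clauses indexed by $J$. We put $v_J=0$ if $J$ contains an unused index. These assignments form a subcube or the empty set, so $v_J\in\{0,2^0,2^1,\dots,2^N\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let every gadget have at most $N$ variables. We may assume that $B$ is large.

Suppose first that the recovery rule is shared. Take $F=(x_1)$ with $w(x_1)=k$ and $w(\bar x_1)=2^B-k$, for $0\le k\le2^B$. Then $W(F)=k$, so the $2^B+1$ formulas $\widehat F$ have different counts. Each has at most $t+1$ clauses. By Observation~\ref{obs:few},
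\begin{equation}\label{eq:lower}
2^{t+1}\log(N+2)>B .
\end{equation}
For $N\le B^c$ this gives $t\ge\log B-\log\log B-O_c(1)$.

In general, let $b=\lceil2\log B\rceil$ and $n=\lfloor B/b\rfloor$. Let $p_1,\dots,p_n$ be the first $n$ odd primes, so that $p_i\le(n+1)^2\le2^b$. Fix the single weight function $w(\bar x_i)=p_i$, $w(x_i)=2^b-p_i$, which has length $B$. For $S\subseteq[n]$, the one-clause formula $F_S=\bigvee_{i\in S}x_i$ has
\[
W(F_S)=2^{bn}-2^{b(n-|S|)}\prod_{i\in S}p_i .
\]
These $2^n$ numbers are distinct by unique factorization, so the counts $\#\widehat{F_S}$ are distinct too. Hence $2^{t+1}\log(N+2)\ge n$, which gives $t\ge\log B-2\log\log B-O_c(1)$.
\end{proof}

\subsection{Recovery by Scaling}

We use the following consequence of the PCP theorem.

\begin{theorem}[\cite{PY91,ALMSS98}]\label{thm:pcp}
There are constants $\Delta$ and $\delta>0$ such that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm estimates the independence number of every $n$-vertex graph of maximum degree at most $\Delta$ with additive error at most $\delta n$.
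\end{theorem}

\begin{observation}\label{obs:dense}
A satisfiable CNF $G$ with $q$ clauses and $N$ variables has $2^{N-q}\le\#G\le2^N$.
\end{observation}

\begin{proof}
Take a satisfying assignment and keep one true literal from each clause. The other variables can be set freely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scaling}]
Let $\varepsilon=\delta/4$ and $b_0=1+\lceil2(\Delta+2)/\delta\rceil$. Suppose that the algorithm exists for some $b\ge b_0$. Consider an $n$-vertex graph of maximum degree at most $\Delta$ with independence number $\alpha$. Let $F$ have the clause $x_i\vee x_j$ for each edge $ij$, and put $w(x_i)=1$ and $w(\bar x_i)=2^{b-1}$. An assignment satisfies $F$ exactly when its false variables form an independent set. Therefore
\[
2^{(b-1)\alpha}\le W(F)\le2^{n+(b-1)\alpha}.
\]

The algorithm returns $\theta$ and a CNF $G$ with $N$ variables and $q\le\Delta n+\varepsilon bn$ clauses. Since $W(F)>0$, the formula $G$ is satisfiable and $\theta>0$. Observation~\ref{obs:dense} gives $W(F)/2\le\theta2^N\le2^{q+1}W(F)$. The integer $y=N+\lfloor\log\theta\rfloor$ is computable in polynomial time, and
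\[
\Bigl|\frac y{b-1}-\alpha\Bigr|\le\frac{n+q+1}{b-1}\le\frac{(\Delta+2)n}{b-1}+2\varepsilon n\le\delta n .
\]
By Theorem~\ref{thm:pcp}, $\mathrm P=\mathrm{NP}$.
\end{proof}

\section{Proof of Upper Bounds}\label{sec:upper}

The summands in Observation~\ref{obs:weighted} are products of arbitrary integers, while those in Observation~\ref{obs:monotone} are powers of two. We pass from the first to the second with two operations. Taking logarithms shows that, modulo a small prime, each summand is a periodic function of a score. Stacking then realizes $2^t$ such sums, one for each prime, in a single formula with $t$ extra clauses.

\subsection{Technical Preliminaries}

Let $g\colon\{0,1\}^d\to\mathbb R$ and $A_1,\dots,A_d\subseteq[m]$. Writing $g$ as a multilinear polynomial gives
\begin{equation}\label{eq:expand}
g(\chi_{A_1},\dots,\chi_{A_d})=\sum_{D\subseteq[d]}g_D\,\chi_{\bigcup_{a\in D}A_a},
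\qquad g_D=\sum_{D'\subseteq D}(-1)^{|D\setminus D'|}g(\mathbf 1_{D'}),
\end{equation}
where $\mathbf 1_{D'}$ is the indicator vector of $D'$. If $g$ takes integer values, this is a score with $2^d$ terms. The expansion also yields a bound that is independent of $m$.

\begin{observation}\label{obs:error}
If $|g|\le1$, then $\bigl|\sum_{J\subseteq[m]}(-1)^{|J|}g(\chi_{A_1}(J),\dots,\chi_{A_d}(J))\bigr|\le3^d$.
\end{observation}

\begin{proof}
The sum $\sum_J(-1)^{|J|}\chi_A(J)$ is $1$ if $A=[m]$ and $0$ otherwise. By \eqref{eq:expand}, the quantity to be bounded is at most $\sum_D|g_D|\le\sum_D2^{|D|}=3^d$.
\end{proof}

We use the Chinese remainder theorem in the following fractional form.

\begin{observation}\label{obs:crt}
Let $P_1,\dots,P_r$ be distinct primes with product $Q\ge2^{2B+4}$. One can compute integers $0\le\lambda_j<P_j$ with the following property. If $Z,Z_1,\dots,Z_r$ are integers with $|Z|\le2^B$ and $Z_j\equiv Z\pmod{P_j}$ for all $j$, then
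\[
\Bigl\|\sum_{j=1}^r\frac{\lambda_jZ_j}{P_j}-\frac Z{2^{B+1}}\Bigr\|\le2^{-B-4}.
\]
\end{observation}

\begin{proof}
Let $\lambda=\lfloor Q/2^{B+1}\rfloor$, and choose $\lambda_j$ with $\lambda_jQ/P_j\equiv\lambda\pmod{P_j}$. Then $\sum_j\lambda_jQ/P_j\equiv\lambda\pmod Q$. Hence $\sum_j\lambda_jZ_j/P_j$ differs from $\lambda Z/Q$ by an integer. Finally, $|\lambda Z/Q-Z/2^{B+1}|\le|Z|/Q\le2^{-B-4}$.
\end{proof}

\subsection{Fundamental Operations: Logarithms and Stacking}

Fix an integer $\sigma\ge1$. For a prime $P$ with least primitive root $g$, define $h_P\colon\Z\to\{0,\dots,P-1\}$ by
\[
h_P(y)=\begin{cases}g^{\,y/(\sigma+1)}\bmod P&\text{if $\sigma+1$ divides $y$,}\\0&\text{otherwise.}\end{cases}
\]
This function has period $(\sigma+1)(P-1)$.

\begin{lemma}[\textit{Logarithm lemma}]\label{lem:log}
For every product system of size at most $\sigma$ and every prime $P$, there is a score $e$ with at most $\sigma$ terms such that $\Phi(J)\equiv h_P(e(J))\pmod P$ for all $J$. Its sets are the unions $\bigcup_{a\in D}A_{i,a}$, one for each factor $i$ and each $D\subseteq[d_i]$. Its coefficients depend only on $\sigma$, $P$ and the tables.
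\end{lemma}

\begin{proof}
Define new tables $f'_i$ as follows. If $P$ divides $f_i(y)$, put $f_i'(y)=1$. Otherwise write $f_i(y)\equiv g^k\pmod P$ with $0\le k<P-1$, and put $f'_i(y)=(\sigma+1)k$. Let
\[
e=\sum_if'_i(\chi_{A_{i,1}},\dots,\chi_{A_{i,d_i}}).
\]
By \eqref{eq:expand}, this is a score of the stated form.

There are at most $\sigma$ factors. Hence the remainder of $e(J)$ modulo $\sigma+1$ equals the number of factors of $\Phi(J)$ that are divisible by $P$. If this number is positive, both sides of the congruence vanish. If it is zero, $e(J)/(\sigma+1)$ is the sum of the discrete logarithms of the factors, and the congruence holds again.
\end{proof}

The second operation is the heart of the construction. It makes the exponent of each power of two in Observation~\ref{obs:monotone} record both the name of an instance and the score in that instance.

\begin{lemma}[\textit{Stacking lemma}]\label{lem:stack}
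Let $\sigma,\rho,\Lambda\ge1$ and $t\ge0$ be integers. For each $I\subseteq[t]$, let $\gamma_I\colon\Z\to\mathbb Q$ have period $\Lambda_I\le\Lambda$. These data determine a binary string $\kappa$, called the \emph{key}, of length $(t+2\sigma+\rho)(\sigma+1)4^t\Lambda$, with the following property.

Given sets $A_1,\dots,A_\sigma\subseteq[m]$ and a score $e_I=\sum_{a=1}^\sigma c_{a,I}\chi_{A_a}$ for each $I$, there is a monotone CNF $G$ with $m+t$ clauses such that every real $\xi$ that begins with $\kappa$ satisfies
\begin{equation}\label{eq:stack}
\Bigl\|\,\xi\cdot\#G-\sum_{I\subseteq[t]}\sum_{J\subseteq[m]}(-1)^{|J|}\gamma_I(e_I(J))\Bigr\|\le2^{-\rho}.
\end{equation}
The number of variables of $G$ is less than the length of $\kappa$. Both $\kappa$ and $G$ are computable in time polynomial in this length and the size of their data.
\end{lemma}

\begin{proof}
Put $r=2^t$, $s=t+2\sigma+\rho$ and $U=(\sigma+1)r^2\Lambda$. Number the subsets of $[t]$ by $\iota(I)=\sum_{j\in I}2^{j-1}\in\{0,\dots,r-1\}$.

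\smallskip\noindent\emph{The exponents.} Let $A_0=\emptyset$ and $c'_{0,I}=\iota(I)$, and let $c'_{a,I}=rc_{a,I}$ for $a\in[\sigma]$. For $0\le a\le\sigma$ and $K\subseteq[t]$, choose integers $0\le\mu_{a,K}<r\Lambda_K$ such that
\[
\sum_{K\supseteq I}\mu_{a,K}\equiv c'_{a,I}\pmod{r\Lambda_I}\qquad\text{for all }I\subseteq[t].
\]
To do so, treat the sets $I$ in order of decreasing size. When $I$ is reached, $\mu_{a,I}$ is the only unknown in its congruence, and it occurs in no earlier congruence. Define
\[
E(I,J)=\sum_{a=0}^\sigma\ \sum_{K\supseteq I}\mu_{a,K}\,\chi_{A_a}(J).
\]
Then $0\le E(I,J)<U$, and
\begin{equation}\label{eq:exponent}
E(I,J)\equiv\iota(I)+r\,e_I(J)\pmod{r\Lambda_I}.
\end{equation}

\smallskip\noindent\emph{The formula.} The formula $G$ has $m$ old clauses, indexed by $[m]$, and $t$ new clauses, indexed by $[t]$. For each pair $(a,K)$, create $s\mu_{a,K}$ variables. Place them in the old clauses indexed by $A_a$ and in the new clauses indexed by $[t]\setminus K$. Such a variable avoids the old clauses in $J$ and the new clauses in $I$ exactly when $\chi_{A_a}(J)=1$ and $I\subseteq K$. So $G$ has $sE(\emptyset,\emptyset)<sU$ variables, and Observation~\ref{obs:monotone} gives
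\begin{equation}\label{eq:count}
\#G=\sum_{I,J}(-1)^{|I|+|J|}\,2^{sE(I,J)}.
\end{equation}

\smallskip\noindent\emph{The key.} For $0\le u<U$, let $I$ be the set with $\iota(I)=u\bmod r$, and put $\Gamma(u)=(-1)^{|I|}\gamma_I(\lfloor u/r\rfloor)$. By \eqref{eq:exponent} and the periodicity of $\gamma_I$,
\begin{equation}\label{eq:Gamma}
\Gamma(E(I,J))=(-1)^{|I|}\gamma_I(e_I(J)).
\end{equation}
Let $\kappa$ be the concatenation, for $u=0,1,\dots,U-1$, of the $s$-digit expansions of $\lfloor2^s\{\Gamma(u)\}\rfloor$. It does not depend on $m$, the sets or the scores. If $\xi$ begins with $\kappa$, then $\{2^{su}\xi\}$ and $\{\Gamma(u)\}$ have the same first $s$ binary digits. Their difference $\eta(u)=\{2^{su}\xi\}-\{\Gamma(u)\}$ therefore satisfies $|\eta(u)|<2^{-s}$.

\smallskip\noindent\emph{The error.} By \eqref{eq:count} and \eqref{eq:Gamma}, the expression inside the norm in \eqref{eq:stack} differs by an integer from
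\[
\sum_I(-1)^{|I|}\sum_J(-1)^{|J|}\eta(E(I,J)).
\]
For fixed $I$, the number $E(I,J)$ is determined by $\chi_{A_1}(J),\dots,\chi_{A_\sigma}(J)$. By Observation~\ref{obs:error}, the last display has absolute value at most
\begin{equation}\label{eq:slack}
2^t3^\sigma2^{-s}\le(2^t4^\sigma-1)2^{-s}=2^{-\rho}-2^{-s}.
\end{equation}
This proves \eqref{eq:stack}. Every step is explicit and takes polynomial time.
\end{proof}

\subsection{The General Upper Bound}

Together, the two operations evaluate any product system.

\begin{theorem}\label{thm:core}
Let $B\ge2$, $\sigma\ge1$ and $t\ge0$ be integers. There is a binary string $\kappa$, depending only on $B,\sigma,t$, with the following property. Given a product system on $[m]$ of size at most $\sigma$ whose value satisfies $|Z|\le2^B$, one can construct a monotone CNF $G$ with $m+t$ clauses such that
\begin{equation}\label{eq:core}
\Bigl\|\,\xi\cdot\#G-\frac Z{2^{B+1}}\Bigr\|\le2^{-B-3}
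\end{equation}
for every real $\xi$ that begins with $\kappa$. In particular, if $\theta$ is $2^{B+1}$ times the binary fraction $0.\kappa$, then
\[
\round{\theta\cdot\#G}\equiv Z\pmod{2^{B+1}}.
\]
The string $\kappa$ is computable in time polynomial in $B$, $\sigma$, $2^t$ and $2^{B/2^t}$. The formula $G$ is computable in time polynomial in these, $m$, and the encoding length of the system.
\end{theorem}

\begin{proof}
Let $r=2^t$ and $X=2^{\lceil(2B+4)/r\rceil}$. Index the $r$ smallest primes greater than $X$ as $P_I$, for $I\subseteq[t]$. Their product is at least $2^{2B+4}$, and each is at most $(X+r)^2$. The primes, their primitive roots and all discrete logarithms can thus be found by exhaustive search within the stated time.

The Logarithm lemma gives a score $e_I$ for each prime $P_I$. These scores use the same list of sets, which we pad to length $\sigma$ with empty sets and zero coefficients. They satisfy
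\[
Z_I:=\sum_{J\subseteq[m]}(-1)^{|J|}h_{P_I}(e_I(J))\equiv Z\pmod{P_I}.
\]
Take the integers $\lambda_I$ of Observation~\ref{obs:crt}. Apply the Stacking lemma with
\[
\gamma_I=\frac{\lambda_I}{P_I}\,h_{P_I},\qquad\Lambda_I=(\sigma+1)(P_I-1),\qquad\Lambda=\max_I\Lambda_I,\qquad\rho=B+4 .
\]
These data, and hence the key, depend only on $B,\sigma,t$. We obtain $\|\xi\cdot\#G-\sum_I\lambda_IZ_I/P_I\|\le2^{-B-4}$, and Observation~\ref{obs:crt} gives \eqref{eq:core}. Multiplying by $2^{B+1}$ shows that $\theta\cdot\#G$ lies within $1/4$ of an integer congruent to $Z$ modulo $2^{B+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Apply Theorem~\ref{thm:core} to the system of Observation~\ref{obs:weighted}, with $\sigma=4B$ and $t=t_B$. We have $B/\log B\le2^t<2B/\log B$, so $2^{B/2^t}\le B$ and all the bounds are polynomial in $B$. The number $\theta$ depends only on $B$. Since $0\le W(F)<2^{B+1}$, the congruence gives the stated formula for $W(F)$.

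It remains to check that $G$ comes from a gadget. Each set $A_a$ in the Stacking lemma has the form $\bigcup_{\ell\in L_a}A_\ell$, where $L_a$ is a subset of some $\{x_i,\bar x_i\}$ and does not depend on $F$. The tables depend only on the weights, so the same is true of the multiplicities $\mu_{a,K}$. The variables and the new clauses are therefore independent of $F$. Let $D_\ell$ be the disjunction of the variables created for the pairs $(a,K)$ with $\ell\in L_a$. A variable created for $(a,K)$ occurs in $\bigvee_{\ell\in C_j}D_\ell$ if and only if $j\in A_a$. Hence $G=\widehat F$.
\end{proof}

\begin{remark}
For any $0\le t\le t_B$, the same proof gives gadgets with $t$ clauses, a shared recovery rule and $2^{O(B/2^t)}$ variables. By \eqref{eq:lower}, this is optimal up to the constant in the exponent.
\end{remark}

\begin{remark}\label{rem:dnf}
A weighted DNF $F$ with $m$ terms likewise reduces to a monotone DNF with $m+t_B$ terms. Take the system for the CNF $\neg F$ and add the factor $1-\chi_{[m]}$. This deletes the summand $J=\emptyset$, which is the total weight of all assignments, so the new value is $-W(F)$. Construct $G$ with $\sigma=4B+2$, and let $N$ be its number of variables. Reading its clauses as terms gives a monotone DNF $G^*$ with $\#G^*=2^N-\#G$. Thus $-\#G^*$ is the sum \eqref{eq:count} without the summand $I=J=\emptyset$. The corresponding summand of the double sum in \eqref{eq:stack} is zero, because $\Phi(\emptyset)=0$. Deleting it changes the error by less than $2^{-s}$, for which \eqref{eq:slack} leaves room. Hence $W(F)=\round{\theta\cdot\#G^*}\bmod2^{B+1}$.
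\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:models}]
Identify an assignment with the set $J\subseteq[v]$ of its false variables, so that variable $j$ has the value $\chi_{\{j\}}(J)$. Every table is then a factor of a product system on $[v]$. Add the $v$ factors $2\chi_{\{j\}}-1$, whose product is $(-1)^{|J|}$. The resulting system has size at most $3L$. Its value is the partition function, which lies between $0$ and $2^{v+L}\le2^{2L}$. Apply Theorem~\ref{thm:core} with $B=2L$ and $t=t_L$, noting that $2^{B/2^t}\le L^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:digits}}

We let the formula carry out the multiplication by $\xi$. Model counts multiply when formulas on disjoint variables are conjoined, so we need a formula whose count contains the key. It does not have to have an exactly prescribed count, since the digits on either side of the key are irrelevant.

\begin{lemma}\label{lem:window}
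Let $T=2^\tau$ with $\tau\ge1$. For every integer $y$ with $0\le y<2^T$, one can construct in time $T^{O(1)}$ a monotone CNF $H$ with $2\tau$ clauses such that $\lfloor\#H/2^{T^3}\rfloor\equiv y\pmod{2^T}$.
\end{lemma}

We prove Lemma~\ref{lem:window} in Appendix~\ref{app:window}. To replace rounding by truncation, we encode $2W(F)+1$ in place of $W(F)$.

\begin{observation}\label{obs:odd}
$2W(F)+1$ is the value of a product system on $[m+1]$ of size $8n+4$.
\end{observation}

\begin{proof}
Give each factor in Observation~\ref{obs:weighted} the extra argument $\chi_{\{m+1\}}(J)$, and let it equal $1$ when $m+1\in J$. Add one factor that equals $2$ when $m+1\notin J$ and $-\chi_{[m]}(J)$ otherwise. The sets $J\subseteq[m]$ contribute $2W(F)$, the set $\{m+1\}$ contributes $1$, and all other sets contribute $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:digits}]
Apply Theorem~\ref{thm:core} to the system of Observation~\ref{obs:odd}, with $B+2$ in place of $B$, $\sigma=8B+4$ and $t=t_{B+2}$. This gives a formula $G$ and a key of length $B^{O(1)}$. Append zeros to the key until its length $T$ is a power of two and at least $B+2$. Let $y$ be the integer that the padded key represents, and take $H$ from Lemma~\ref{lem:window}, on new variables.

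The number $\xi=\#H/2^{T^3+T}$ begins with the key, and $\#(G\wedge H)=\#G\cdot\#H$. By \eqref{eq:core},
\[
\Bigl\|\frac{\#(G\wedge H)}{2^{T^3+T}}-\frac{2W(F)+1}{2^{B+3}}\Bigr\|\le2^{-B-5}.
\]
Put $p=T^3+T-B-2$, which depends only on $B$. Modulo $2^{B+2}$, the number $\#(G\wedge H)/2^p$ is within $1/8$ of $W(F)+1/2$. Hence
\[
\lfloor\#(G\wedge H)/2^p\rfloor\bmod2^{B+2}=W(F).
\]
The formula $G\wedge H$ has $m+1+t_{B+2}+2\log T=m+O(\log B)$ clauses.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}

With several calls, the primes need not share a formula. With one call, we first shrink the ground set to make room for the new clauses.

\begin{proof}[Proof of Theorem~\ref{thm:free}(a)]
Take the $2^{t_B}<2B/\log B$ primes, scores and functions $\gamma_I$ used for Theorem~\ref{thm:main}(a). Apply the Stacking lemma to each pair $(e_I,\gamma_I)$ separately, with no new clauses and with $\rho=B+4+t_B$. This gives formulas $G_I$ with $m$ clauses and rationals $\xi_I$. The errors add up to at most $2^{-B-4}$. By Observation~\ref{obs:crt},
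\[
W(F)=\Bigl\lfloor2^{B+1}\sum_I\xi_I\cdot\#G_I\Bigr\rceil\bmod2^{B+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}(b)]
Let $F$ have width at most $d$, and put $t=t_B$. Let $F_0$ consist of the last $t$ clauses, and let $V$ be the set of variables occurring in them, so that $|V|\le dt$. Apply inclusion--exclusion to the first $m-t$ clauses only, among the assignments that satisfy $F_0$, and define the sets $A_\ell\subseteq[m-t]$ from these clauses. Each variable outside $V$ gives the same factor as in Observation~\ref{obs:weighted}. The variables of $V$ together give the factor
\[
\sum_{\pi}\ \prod_{\ell\text{ true in }\pi}w(\ell)\,\chi_{A_\ell}(J),
\]
where $\pi$ ranges over the assignments to $V$ that satisfy $F_0$. This factor has $2|V|$ arguments. So $W(F)$ is the value of a product system on $[m-t]$ of size at most $4n+4^{dt}=B^{O(d)}$, whose tables are computable in polynomial time. Theorem~\ref{thm:core} gives a formula with $(m-t)+t=m$ clauses.
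\end{proof}

When all clauses are wide, the last table is too large. The following lemma, proved in Appendix~\ref{app:shrink}, takes its place.

\begin{lemma}\label{lem:shrink}
Let $e=\sum_{a=1}^\sigma c_a\chi_{A_a}$ be a score on $[m]$ with $c_a\ge0$, let $M$ be an integer greater than both $\sigma$ and $\sum_ac_a$, and let $h\colon\Z\to\Z$. Let $d\ge1$, and let $S\subseteq[m]$ have size $q\ge2$. Suppose that $|A_a\cap S|<d$ whenever $|A_a|<2q$. Then $\sum_{J\subseteq[m]}(-1)^{|J|}h(e(J))$ is a sum of at most $\sigma+1$ expressions
\[
\sum_{J\subseteq[m-q]}(-1)^{|J|}h'(e'(J)),
\]
where each $e'$ is a score with at most $2\sigma$ terms and $0\le e'<M^{q^d+3}$. The scores $e'$ and the tables of the functions $h'$ are computable in time polynomial in $m$, $2^q$, $M^{q^d+3}$ and the lengths of $h(0),\dots,h(M-1)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:free}(c)]
Take $\sigma=4B$ and the $2^{t_B}$ primes and scores used for Theorem~\ref{thm:main}(a). Reduce the coefficients of each $e_I$ modulo the period of $h_{P_I}$. They become non-negative, the sums $Z_I$ are unchanged, and we may take $M=m^{O(1)}$.

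Let $q=t_B+\lceil\log(\sigma+1)\rceil=O(\log m)$ and $d=c+1$. For a uniformly random $q$-subset $S$ of $[m]$ and a set $A$ with $|A|<2q$,
\[
\Pr[\,|A\cap S|\ge d\,]\le\binom{2q}d\Bigl(\frac qm\Bigr)^d\le\Bigl(\frac{2q^2}m\Bigr)^d .
\]
As $\sigma\le4m^c$, a union bound shows that some $S$ satisfies the hypothesis of Lemma~\ref{lem:shrink} when $m$ is large. We find it by trying at most $m^q$ sets.

Apply Lemma~\ref{lem:shrink} to each $Z_I$. This writes $\sum_I\lambda_IZ_I/P_I$ as a sum of at most $2^{t_B}(\sigma+1)\le2^q$ expressions of the form $\sum_{J\subseteq[m-q]}(-1)^{|J|}\gamma(e'(J))$ with rational-valued $\gamma$. Extend each $\gamma$ to $\Z$ with period $M^{q^d+3}$. Index the expressions by the subsets of $[q]$, padding with zero expressions. Concatenate their lists of sets, inserting zero coefficients, so that all the scores share one list.

The Stacking lemma, with $q$ new clauses and $\rho=B+4$, gives a formula with $(m-q)+q=m$ clauses. Observation~\ref{obs:crt} recovers $W(F)$ from its count as before. The total time is $2^{O(q^d\log m)}=2^{O((\log m)^{c+2})}$.
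\end{proof}

\section{Conclusion and Open Problems}\label{sec:conclusion}

For exact counting, all the weights of a CNF can be removed with $\lceil\log B-\log\log B\rceil$ extra clauses. For gadgets with polynomially many variables and a shared recovery rule, this is optimal up to an additive constant. If the count must be recovered by scaling alone, the worst-case cost is $\Theta(B)$ unless $\mathrm P=\mathrm{NP}$. The cost of weights thus depends exponentially on how the answer may be read from the count.

Three questions remain. First, can the running time in Theorem~\ref{thm:free}(c) be made polynomial? Second, is there a gadget with polylogarithmically many clauses and only $B^{1+o(1)}$ variables? Third, the proof of Theorem~\ref{thm:scaling} uses weights for which $w(\bar x_i)/w(x_i)$ is exponential in $b_i$. When all these ratios lie between $1/2$ and $2$, can a reduction with recovery by scaling use only $O(n)+(\log B)^{O(1)}$ extra clauses?

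\appendix
\section{Deferred proofs}

\subsection{Proof of Lemma~\ref{lem:window}}\label{app:window}

For $0\le z<T$, define $K_z\subseteq[2\tau]$ as follows. For each $j\in[\tau]$, it contains $\tau+j$ if the digit of $2^{j-1}$ in $z$ is $1$, and it contains $j$ otherwise. Then $|K_z|=\tau$ and $\sum_{j\in[\tau]\setminus K_z}2^{j-1}=z$.

Given bits $\epsilon_0,\dots,\epsilon_{T-1}$, put $\epsilon(K_z)=\epsilon_z$, and put $\epsilon(K)=0$ for all other $K\subseteq[2\tau]$. Let
\[
u(K)=T^2\,2^{2\tau-|K|}+\sum_{j\in[\tau]\setminus K}2^{j-1}+\epsilon(K).
\]
By M\"obius inversion, there are unique integers $\nu(K')$ such that $u(K)=\sum_{K'\supseteq K}\nu(K')$ for all $K$. The first summand of $u$ contributes $T^2$ to every $\nu(K')$. The second contributes $2^{j-1}$ to $\nu([2\tau]\setminus\{j\})$ for $j\in[\tau]$, and nothing elsewhere. The third contributes an alternating sum of at most $2^{2\tau}=T^2$ bits. Hence $\nu(K')\ge0$ for all $K'$.

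Let $H$ have $2\tau$ clauses and, for each $K'$, exactly $\nu(K')$ variables that occur in just the clauses indexed by $[2\tau]\setminus K'$. It has $u(\emptyset)=T^4+T-1$ variables, and $u(K)$ of them occur in no clause of $K$. Since $u(K_z)=T^3+z+\epsilon_z$, Observation~\ref{obs:monotone} gives
\[
\#H=k_0+(-1)^\tau\,2^{T^3}\sum_{z=0}^{T-1}\epsilon_z2^z ,
\]
where $k_0$ is the count when all the bits are zero. The number $k_0$ is an explicit signed sum of $T^2$ powers of two. It remains to choose the bits so that
\[
\sum_{z=0}^{T-1}\epsilon_z2^z\equiv(-1)^\tau\bigl(y-\lfloor k_0/2^{T^3}\rfloor\bigr)\pmod{2^T}.
\]
This is possible because the left side takes every value from $0$ to $2^T-1$. \qed

\subsection{Proof of Lemma~\ref{lem:shrink}}\label{app:shrink}

Scores $e_0,\dots,e_{k-1}$ with values in $\{0,\dots,M-1\}$ are determined by the single score $\sum_iM^ie_i$, whose values lie in $\{0,\dots,M^k-1\}$. It therefore suffices to split the given sum into at most $\sigma+1$ alternating sums over ground sets of size $m-q$, where each summand is a function of at most $q^d+3$ such scores with at most $2\sigma$ terms in total.

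Call $A_a$ \emph{large} if $|A_a|\ge2q$, and \emph{small} otherwise. Let $H_1,\dots,H_p$ be the sets $A_a\setminus S$ for the large $A_a$. Then $p\le\sigma$ and $|H_i|\ge q$. Put $J$ in class $i$ if $i$ is the least index with $J\cap H_i=\emptyset$, and in class $0$ if there is no such index.

For $i\ge1$, choose $S_i\subseteq H_i$ of size $q$. Every $J$ in class $i$ is a subset of $[m]\setminus S_i$. Membership in the class and the value $h(e(J))$ are determined by the three scores $e$, $\chi_{H_i}$ and $\sum_{i'<i}\chi_{H_{i'}}$. The sum over class $i$ therefore has the required form on the ground set $[m]\setminus S_i$.

For class $0$, write $J=J_0\cup J'$ with $J_0\subseteq S$ and $J'\subseteq[m]\setminus S$. The set $J$ is in class $0$ if and only if $\sum_i\chi_{H_i}(J')=0$. In that case the large sets contribute nothing to $e(J)$, so
\[
e(J)=\sum_{\substack{D\subseteq S\\|D|<d}}\chi_D(J_0)\,e_D(J'),\qquad\text{where}\quad
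e_D=\sum_{\substack{a:\ A_a\text{ small}\\A_a\cap S=D}}c_a\,\chi_{A_a\setminus S}.
\]
There are at most $q^d$ sets $D$. The inner sum $\sum_{J_0\subseteq S}(-1)^{|J_0|}h(e(J_0\cup J'))$ is a function of the values $e_D(J')$, and it can be evaluated by listing the $2^q$ sets $J_0$. Together with the score $\sum_i\chi_{H_i}$, this puts the sum over class $0$ in the required form on the ground set $[m]\setminus S$. \qed

\end{document}
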